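# An Instance Optimal Multiway Shrinkage Prior With an Application to Geometric Activation Regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many shrinkage priors have been proposed for the margins of a tensor coefficient, and their theory proceeds one prior at a time under a low rank truth. This article determines, up to logarithmic factors, what the whole class of such priors can achieve for an arbitrary truth. We show that the posterior risk of every normal scale mixture prior, averaged over the amount of data, is bounded below by a sparse approximation risk. This holds even when the scales are tuned to the truth. We then give one explicit prior whose posterior competes with all the others at every truth. Both results hold for any multilinear decomposition and any design. As an application, we find the best rate at which PARAFAC shrinkage recovers a curved activation region. If $\nu$ is the information in one slice of the image, the squared error is of order $\nu^{-1}$ in two dimensions, $\nu^{-1/2}$ in three, and $\nu^{-2/(D+1)}$ for generic regions in any odd dimension $D$. With a tempered likelihood, the multiway stick breaking prior attains the optimum for balls. On planar regions its rate is only $\nu^{-2/3}$.

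**Keywords and phrases:** brain activation, instance optimality, multiway shrinkage prior, PARAFAC decomposition, posterior contraction, tensor response.

## 1. Introduction

A brain activation study regresses a sequence of images on a stimulus in order to locate the voxels that respond. Guhaniyogi and Spencer (2021) treat each image as a tensor, give the coefficient a PARAFAC decomposition, and shrink its margins with a multiway stick breaking prior. They prove posterior consistency when the true coefficient is sparse and of low rank, and the number of scans grows faster than the side length of the image.

Their article raises two questions that consistency does not settle. The first is which prior to use. They abandon the prior of Guhaniyogi et al. (2017) because of its tails, and there are many other candidates. The second, which they single out as critical, is whether a PARAFAC model can recover geometric regions. The indicator of a curved region does not have bounded rank, so it falls outside their theorem.

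The available theory mostly fixes a prior and a class of structured truths. Suzuki (2015) obtains nearly minimax rates for low rank tensors, Guhaniyogi (2017) obtains rates under multiway shrinkage, and Naji et al. (2026) study consistency in a neuroimaging model. Sun and Li (2017) analyze a frequentist estimator with sparse margins. Oracle inequalities give upper bounds for general truths (Dalalyan and Tsybakov, 2008; Bhattacharya et al., 2019), and lower bounds are known for particular priors (Castillo, 2008; Castillo et al., 2015). Recovery of shapes has been examined by simulation (Zhou et al., 2013; Guhaniyogi et al., 2017). These results leave open whether a better hierarchy of scales could exploit structure that sparsity misses.

This article shows that it cannot, apart from logarithmic factors. Theorem 3.1 says that if any multiway shrinkage prior contracts at some rate, then the truth has a correspondingly accurate decomposition with few nonzero margin entries. Theorem 3.2 gives a single prior that competes with every other one at every truth. No rank, sparsity, incoherence or design condition is needed. Theorems 4.1 and 4.2 then give exact exponents for geometric regions. To our knowledge, no earlier result compares all shrinkage priors in a tensor model.

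The closest precedent is in the normal means model. There Donoho and Johnstone (1994) show that ideal coordinatewise shrinkage and ideal selection have comparable risks, and maxiset theory (Kerkyacharian and Picard, 2002) describes the truths on which a method attains a given rate. In linear models, sampling columns by leverage approximates a ridge fit by a sparse one (Alaoui and Mahoney, 2015; Bach, 2017). Our linear step uses the determinantal sampling scheme of Dereziński et al. (2020).

The difficulty with tensors is that the design for one mode is built from the random margins of the other modes, and sparsifying one mode changes the remaining designs. We therefore sparsify the prior variances, in a way that does not depend on the values of the other margins. The result is again a normal prior, so the step can be repeated.

Section 2 sets out the model and the priors. Section 3 states the general results, Section 4 treats activation regions, and Section 5 concludes. All proofs are in the Appendix.

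## 2. Framework & Model

### 2.1. Basic Notation

We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_0$ for the number of nonzero entries. A rank-$R$ PARAFAC decomposition is

$$\Gamma=\sum_{r=1}^R\gamma_1^{(r)}\circ\cdots\circ\gamma_D^{(r)},\qquad \gamma_j^{(r)}\in\mathbb R^{p_j}, \tag{2.1}$$

and the vectors $\gamma_j^{(r)}$ are its margins. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.2. Model framework

Tensor response regression with one predictor is $Y_t=\Gamma x_t+E_t$, $t=1,\dots,T$. The error series at different voxels are independent $N(0,\Sigma)$. As in the theory of Guhaniyogi and Spencer (2021), $\Sigma$ is known, for instance an AR(1) covariance. The generalized least squares array is sufficient. It equals the true coefficient plus independent $N(0,1/n)$ errors, where $n=x'\Sigma^{-1}x$.

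We work with the more general model

$$y=\mu^{(0)}+n^{-1/2}z,\qquad z\sim N(0,I), \tag{2.2}$$

where $\mu^{(0)}$ is an arbitrary finite dimensional vector. The fitted mean is $G(\gamma)$. The parameter $\gamma\in\mathbb R^M$ is divided into $D$ blocks, and the only assumption is that **$G$ is affine in each block when the other blocks are fixed**.

In the example above, $G(\gamma)=\Gamma$, block $j$ holds all mode-$j$ margins, and $M=R\sum_jp_j$. Composing $G$ with a linear map preserves the assumption. Hence (2.2) also covers several predictors, known spatial correlation, tensor predictors and missing cells. Tucker and tensor train decompositions qualify, with one block for each factor or core. So do margins expanded in a fixed dictionary, in which case $\gamma$ holds the coefficients.

### 2.3. Multiway shrinkage priors

We call $\Pi$ a *multiway shrinkage prior* if

$$\gamma\mid v\sim N(0,\operatorname{diag}v),\qquad v\text{ has any distribution on }[0,\infty)^M. \tag{2.3}$$

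This includes the global-local priors of Polson and Scott (2010), normal spike and slab priors, automatic relevance determination (Zhao et al., 2015), priors on the rank up to $R$, and spatially dependent scales. The law of $v$ may depend on $G$, $n$ and even $\mu^{(0)}$.

We say that $\Pi$ has *scale range* $A\ge1$ if

$$\Pi(v_e>0,\ |\log v_e|>t)\le2e^{-t/A}\qquad\text{for all }e\text{ and }t>0.$$

Polynomial tails at zero and infinity suffice, and only $\log A$ will enter our bounds.

The multiway stick breaking prior $\Pi_{\rm SB}$ is of the form (2.3). After its exponential local scales are integrated out, it reads

$$\Gamma=\sum_{r=1}^R\theta_r\,\xi_{r1}\circ\cdots\circ\xi_{rD},\qquad\theta_r=\frac{(\tau\phi_r)^{D/2}}{\lambda_{1r}\cdots\lambda_{Dr}}. \tag{2.4}$$

Here the entries of the $\xi_{rj}$ are independent standard Laplace variables, $\tau\sim IG(a_\tau,b_\tau)$ and $\lambda_{jr}\sim Ga(a_\lambda,b_\lambda)$. The weights are $\phi_r=b_r\prod_{l<r}(1-b_l)$, with $b_r\sim Beta(1,\alpha)$ for $r<R$ and $b_R=1$. The parameter $\alpha$ is uniform on a finite grid, and all hyperparameters are fixed. The scale range is $O(R)$.

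Our proposal $\Pi_*$ is also of the form (2.3). Its variances are independent, with

$$\Pi_*(v_e=0)=1-(3M)^{-a},\qquad\Pi_*(v_e=2^j\mid v_e>0)\propto\frac1{1+j^2},\quad j\in\mathbb Z. \tag{2.5}$$

The constant $a$ depends only on $D$ and is fixed in Lemma A.4. Thus $\Pi_*$ uses neither the design nor the noise level.

## 3. Posterior contraction for an arbitrary truth

### 3.1. Notations

Put $L=\log(3M)$ and $\Delta=G(\gamma)-\mu^{(0)}$. The posterior risk and its cumulative version are

$$\mathcal R_\Pi(n)=E\int\|\Delta\|^2\,\Pi(d\gamma\mid y),\qquad\mathcal I_\Pi(n)=\int_0^n\mathcal R_\Pi(t)\,dt .$$

The prior is held fixed in the second integral. Thus $\mathcal I_\Pi(n)/n$ is the average risk as information accumulates from $0$ to $n$. We write $\mathcal R_{\Pi,\beta}$ for the risk when the likelihood is raised to a power $\beta\in(0,1]$.

The *sparse complexity* of the truth is

$$\mathcal C(n)=\inf_\gamma\big\{n\|G(\gamma)-\mu^{(0)}\|^2+\|\gamma\|_0\big\}.$$

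It counts nonzero margin entries, rather than nonzero cells or components. Constants in this section depend only on $D$.

### 3.2. Main results

**Theorem 3.1.** *For every $G$, every $\mu^{(0)}$, every $n>0$ and every multiway shrinkage prior $\Pi$,*

$$\mathcal C(n)\le CL^{D-1}\{1+\mathcal I_\Pi(n)\}.$$

*The same bound holds when $\mathcal I_\Pi$ is computed with any fixed power $\beta\in(0,1]$.*

**Theorem 3.2.** *For every $G$, every $\mu^{(0)}$ and every $n>0$, the ordinary posterior under $\Pi_*$ satisfies the following.*

*(a) For every multiway shrinkage prior $\Pi$ with scale range $A$,*

$$\mathcal R_{\Pi_*}(n)\le C\,\frac{1+\mathcal I_\Pi(n)}n\,\log^D\{3M+A+\mathcal I_\Pi(n)\}.$$

*(b) Let $\gamma\in\mathbb R^M$. If $B\ge1$ bounds the absolute entries of $\gamma$ and the norms of the coefficients of the polynomial map $G$, then*

$$\mathcal R_{\Pi_*}(n)\le4\|G(\gamma)-\mu^{(0)}\|^2+C\,\frac{1+\|\gamma\|_0}n\log\{3MB(1+n)\}.$$

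**Remark 1.** Suppose that some prior has risk at most $Qt^{-\rho}$ for all $t\le n$, where $0\le\rho<1$. Then $\mathcal I_\Pi(n)\le Qn^{1-\rho}/(1-\rho)$. By part (a), $\Pi_*$ has risk of order $Qn^{-\rho}+n^{-1}$, up to logarithms. The competing prior may have been designed for this one truth.

**Remark 2.** Theorem 3.1 and part (b) identify $\mathcal C(n)/n$ as the optimal risk, up to logarithms and a term $1/n$, whenever the infimum is nearly attained with entries of polynomial size. PARAFAC approximations can have diverging components, and then this proviso may fail. Theorem 3.1 and part (a) do not need it. Part (b) is an oracle inequality of a familiar type; the converse and the comparison across priors are the main contributions.

**Remark 3.** The averaging in Theorem 3.1 cannot be dropped. Take $D=1$, $G(\gamma)=(\sum_e\gamma_e,\gamma_1,\dots,\gamma_M)$, $\mu^{(0)}=G(1,\dots,1)$ and $v_e=M^{-1/3}$. Then $\mathcal C(1)=M$. The prior covariance $V$ of $G(\gamma)$ has trace $2M^{2/3}$, and $\mu^{(0)}$ is an eigenvector with eigenvalue $M^{-1/3}(M+1)$. Hence

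$$\mathcal R_\Pi(1)\le2\operatorname{tr}V+\|(I+V)^{-1}\mu^{(0)}\|^2\le5M^{2/3}.$$

A tailored prior can therefore beat sparsity at one sample size. Theorem 3.1 says that it must pay for this at smaller ones.

## 4. Application to Geometric Activation Regions

Consider tensor response regression with one predictor and $p_1=\dots=p_D=p$. Let $\Omega\subset(0,1)^D$ be a fixed compact region, the closure of a nonempty open set with $C^1$ boundary. Divide the unit cube into $p^D$ voxels. The true coefficient at a voxel is the fraction of that voxel lying in $\Omega$. Define

$$\nu=np^{D-1},\qquad\operatorname{MSE}_\Pi(n)=p^{-D}\mathcal R_\Pi(n).$$

These are the information in one slice and the risk per voxel. We take $Cp^{D-1}\le R\le p^D$, so that the fitted rank is not the limiting factor. Constants may now depend on $\Omega$ and the hyperparameters, and $p$ is large.

For $D=2$ and $D=3$ nothing more is assumed. For $D=2d+1\ge5$ we assume a $C^\infty$ boundary and the following generic condition. Write points as $(x,u,w,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^{d-1}\times\mathbb R$. Near some boundary point,

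$$\Omega=\{z\le\varphi(x,u,w)\},\qquad\det[\,\partial_u\varphi,\ \partial_u\partial_w\varphi\,]\ne0. \tag{4.1}$$

When $D=3$ this only asks that $\partial_u\varphi\neq0$, which holds at a point maximizing $x+u+z$ over $\Omega$.

**Theorem 4.1.** *Let $\rho=1$ if $D=2$, and $\rho=2/(D+1)$ if $D\ge3$ is odd. For $C\le\nu\le cp^{1/\rho}$,*

$$\operatorname{MSE}_{\Pi_*}(n)\le C\nu^{-\rho}\log^2p,$$

*while every multiway shrinkage prior satisfies*

$$\frac1n\int_0^n\operatorname{MSE}_\Pi(t)\,dt\ge\frac{c\,\nu^{-\rho}}{\log^{D-1}p}.$$

**Theorem 4.2.** *In the same range of $\nu$, the stick breaking prior satisfies the following for each fixed $\beta\in(0,1)$.*

*(a) If $D=2$, then*

$$\frac{c\,\nu^{-2/3}}{\log^2p}\le\operatorname{MSE}_{\Pi_{\rm SB},\beta}(n)\le C_\beta\,\nu^{-2/3}\log p.$$

*The lower bound also holds for the ordinary posterior.*

*(b) If $D=3$ and $\Omega$ is a ball, then $\operatorname{MSE}_{\Pi_{\rm SB},\beta}(n)\le C_\beta\,\nu^{-1/2}\log p$.*

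**Remark 4.** Declare a voxel active when its posterior mean exceeds $1/2$. The expected volume of the symmetric difference from $\Omega$ is at most $4\operatorname{MSE}+C/p$, so the upper bounds also apply to the activation map. In three dimensions, $\Pi_*$ recovers every such region once $np^2$ exceeds a power of $\log p$. The number of scans need not grow. By comparison, voxelwise least squares has error $1/n$.

**Remark 5.** The numerical studies of Guhaniyogi and Spencer (2021) are two dimensional. In that dimension their prior loses a polynomial factor relative to $\Pi_*$. The proof traces the loss to a single Laplace scale being shared by all entries of a margin.

## 5. Conclusion

Up to logarithmic factors, the attainable rate of posterior contraction under multiway shrinkage is governed by approximation with sparse margins. One prior attains this rate simultaneously for all truths. PARAFAC models can recover curved activation regions, and Theorem 4.1 gives the best possible exponent for planar and volumetric images.

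The results assume a known error covariance. The lower bounds concern the posterior distribution, and do not assert the same bounds for its mean or mode. We make no claim about the cost of sampling under $\Pi_*$. The sharp power of the logarithm remains open, as do the exponent for even $D\ge4$ and the exact rate of $\Pi_{\rm SB}$ on general three dimensional regions.

## Appendix

The proofs use the smoothed prior mass

$$K_\Pi(n)=-\log\int e^{-n\|\Delta\|^2/2}\,d\Pi .$$

It is nonnegative and nondecreasing in $n$, and it tends to zero as $n\downarrow0$. For fixed $n$ and $\Pi=N(0,\operatorname{diag}v)$, we write it as $K(v)$. Let $\ell=\sqrt n\langle z,\Delta\rangle-n\|\Delta\|^2/2$ be the log likelihood ratio.

The first lemma adapts standard prior mass arguments (Zhang, 2006; Castillo, 2008).

**Lemma A.1.** *For any prior, $h>0$ and $\beta\in(0,1]$,*

$$h\,\mathcal R_{\Pi,\beta}(n)\ge K_\Pi(2h)-K_\Pi(n),\qquad\int_0^n\mathcal R_{\Pi,\beta}(t)\,dt\ge K_\Pi(n)\log2 .$$

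*If $\beta<1$, then also $n\mathcal R_{\Pi,\beta}(n)\le2K_\Pi(n)/\{\beta(1-\beta)\}$.*

*Proof.* Apply Jensen's inequality under the probability measure proportional to $e^{-\beta n\|\Delta\|^2/2}d\Pi$. It gives $E\log\int e^{\beta\ell}d\Pi\ge-K_\Pi(\beta n)\ge-K_\Pi(n)$. Jensen's inequality under the posterior then gives, for every real $s$,

$$s\,\mathcal R_{\Pi,\beta}(n)\le E\log\int e^{\beta\ell+s\|\Delta\|^2}d\Pi+K_\Pi(n). \tag{A.1}$$

Move the expectation inside the logarithm and use $Ee^{\beta\ell}=e^{-\beta(1-\beta)n\|\Delta\|^2/2}$. The choices $s=-h$ and $s=\beta(1-\beta)n/2$ yield the first and last assertions. Finally,

$$\int_0^n\mathcal R_{\Pi,\beta}(t)\,dt\ge\int_0^n\frac{K_\Pi(2t)-K_\Pi(t)}t\,dt=\int_n^{2n}\frac{K_\Pi(t)}t\,dt\ge K_\Pi(n)\log2.\qquad\square$$

Next we sparsify a linear model. Let $\mathcal W=\{0\}\cup\{M/j:1\le j\le M\}$.

**Lemma A.2.** *Let $a_1,\dots,a_m,b$ be vectors, with $m\le M$. For $w\in[0,\infty)^m$ put*

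$$H_w=I+\sum_ew_ea_ea_e',\qquad\kappa(w)=\tfrac12\log\det H_w+\tfrac12b'H_w^{-1}b.$$

*There is $w\in\mathcal W^m$ with $\kappa(w)+\|w\|_0\le7\kappa(\mathbf 1)+2$.*

*Proof.* Write $H=H_{\mathbf 1}$ and $l_e=a_e'H^{-1}a_e\in[0,1)$. Then

$$\sum_el_e=\operatorname{tr}(I-H^{-1})\le\log\det H\le2\kappa(\mathbf 1).$$

Set $\pi_e=(\lfloor Ml_e\rfloor+1)/M$, so that $l_e\le\pi_e\le l_e+1/M$. Under a law $P$, let the $w_e$ be independent, equal to $1/\pi_e$ with probability $\pi_e$ and to zero otherwise. Thus $w\in\mathcal W^m$ and $E_Pw_e=1$.

Each $a_ea_e'$ has rank at most one, so every minor of $H_w$ is affine in each $w_e$. Consequently $E_P\det H_w=\det H$ and $E_P\operatorname{adj}H_w=\operatorname{adj}H$. Define the probability law $d\tilde P=(\det H_w/\det H)\,dP$. Then $E_{\tilde P}H_w^{-1}=H^{-1}$, and

$$\tilde P(w_e>0)=\pi_e\frac{\det\{H+(\pi_e^{-1}-1)a_ea_e'\}}{\det H}=\pi_e+(1-\pi_e)l_e\le2l_e+\frac1M .$$

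Hence $E_{\tilde P}\|w\|_0\le4\kappa(\mathbf 1)+1$. For every $w$ in the support of $P$,

$$\log\det H_w\le\log\det\Big(H+\sum_ew_ea_ea_e'\Big)\le\log\det H+\sum_ew_el_e\le\log\det H+\|w\|_0 .$$

Therefore

$$E_{\tilde P}\{\kappa(w)+\|w\|_0\}\le\kappa(\mathbf 1)+\tfrac32E_{\tilde P}\|w\|_0\le7\kappa(\mathbf 1)+2.\qquad\square$$

The following theorem is the central step. It places no restriction on the sizes of the variances.

**Theorem A.3.** *Let $v\in[0,\infty)^M$ and $K=K(v)$. There is a vector $v^\circ$, with each $v^\circ_e\in\{0\}\cup[v_e,Mv_e]$, such that*

$$\|v^\circ\|_0\le CL^{D-1}(K+1),\qquad K(v^\circ)\le CL^D(K+1).$$

*Moreover, $\mathcal C(n)\le CL^{D-1}(K+1)$.*

*Proof.* Choose one block, and let $\zeta$ collect all parameters outside it. Given $\zeta$, the map $G$ is affine in the chosen block. For $e$ in that block, set

$$a_e=\sqrt{nv_e}\,\partial G/\partial\gamma_e,\qquad b=\sqrt n\{\mu^{(0)}-G(0,\zeta)\}.$$

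These vectors depend only on $\zeta$. Let $\kappa_\zeta$ be the corresponding function in Lemma A.2. Let $v^w$ be obtained from $v$ by multiplying $v_e$ by $w_e$ within the block. Gaussian integration over the block gives

$$e^{-K(v^w)}=E_\zeta\,e^{-\kappa_\zeta(w)}. \tag{A.2}$$

Take $w=\mathbf 1$ in (A.2). Since $\kappa_\zeta\ge0$,

$$P\{\kappa_\zeta(\mathbf 1)\le K+1\}\ge e^{-K}-e^{-K-1}\ge e^{-K-1}.$$

Put $h=7K+9$. For each $\zeta$ in this event, Lemma A.2 supplies a vector $w$ with entries in $\mathcal W$ and $\kappa_\zeta(w)+\|w\|_0\le h$. At most $(M^2+1)^h$ vectors with entries in $\mathcal W$ have $\|w\|_0\le h$. Hence one such $w$, not depending on $\zeta$, satisfies

$$P\{\kappa_\zeta(w)\le h\}\ge e^{-K-1}(M^2+1)^{-h}. \tag{A.3}$$

By (A.2),

$$K(v^w)+1\le K+2+h+h\log(M^2+1)\le CL(K+1).$$

The new variance vector has at most $9(K+1)$ nonzero entries in the chosen block, and is unchanged elsewhere.

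Apply this step to blocks $1,\dots,D$ in turn, and call the result $v^\circ$. Before step $j$, the value of $K(\cdot)+1$ is at most $(CL)^{j-1}(K+1)$. Later steps do not alter earlier blocks. This proves the two bounds on $v^\circ$.

At the last step $h\le CL^{D-1}(K+1)$, and $\zeta$ almost surely vanishes outside the support of $v^\circ$. By (A.3), some such $\zeta$ has $\kappa_\zeta(w)\le h$. The conditional mean of $e^{-n\|\Delta\|^2/2}$ given this $\zeta$ is at least $e^{-h}$. So some $\gamma$ supported in the support of $v^\circ$ has $n\|\Delta\|^2\le2h$. This bounds $\mathcal C(n)$. $\square$

**Proof of Theorem 3.1**

Since $e^{-K_\Pi(n)}$ is an average of $e^{-K(v)}$, some $v$ has $K(v)\le K_\Pi(n)$. Apply Theorem A.3 to this $v$, and bound $K_\Pi(n)$ by Lemma A.1. $\square$

For the upper bounds we need two properties of $\Pi_*$.

**Lemma A.4.** *If $a$ in (2.5) is a sufficiently large constant depending on $D$, then*

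$$n\mathcal R_{\Pi_*}(n)\le4K_{\Pi_*}(n)+CL. \tag{A.4}$$

*Also, if the nonzero entries of $v$ satisfy $|\log v_e|\le\Lambda$, then*

$$K_{\Pi_*}(n)\le K(v)+C\|v\|_0\log\{3M(1+\Lambda)\}+1. \tag{A.5}$$

*Proof.* We use the following bound of Warren (1968) and Pollack and Roy (1993): $N$ real polynomials of degree at most $q$ in $s$ variables realize at most $(CqN)^s$ sign vectors in $\{-,0,+\}^N$.

Fix a set $S$ of $s$ coordinates. Let $Z_S$ be the supremum of $\langle z,u\rangle_+$ over unit vectors $u=t\Delta$, with $t>0$ and $\gamma$ supported in $S$. Set $Z_S=0$ if there are none. These vectors lie in a subspace of dimension $N\le(M+1)^D+1$. In an orthonormal basis of that subspace, their coordinates are polynomials of degree at most $D+1$ in $s+1$ variables.

Compare each coordinate with every multiple of $1/N$ in $[-1,1]$. This divides the vectors into at most $e^{C(s+1)L}$ classes. Within a class, each coordinate varies by at most $1/N$. Replacing each vector by a class representative therefore changes $EZ_S$ by at most one. Hence $(EZ_S)^2\le C(s+1)L$.

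The function $Z_S$ is 1-Lipschitz in $z$, and there are at most $M^s$ sets of size $s$. Gaussian concentration and a union bound give a constant $C_1$, depending only on $D$, such that

$$U=\max_S\{Z_S^2-C_1(|S|+1)L\}_+$$

has $EU\le C$. If $\gamma$ has support $S$, then $\ell+n\|\Delta\|^2/4\le Z_S^2$. With $a=C_1+1$ we obtain

$$\int e^{\ell+n\|\Delta\|^2/4}d\Pi_*\le e^{U+C_1L}\{1+(3M)^{C_1-a}\}^M\le e^{U+C_1L+1}.$$

Now (A.1), with $\beta=1$ and $s=n/4$, gives (A.4).

For (A.5), round each nonzero $v_e$ up to a power of two, giving $v'$. The $N(0,v'_e)$ density is everywhere at least $2^{-1/2}$ times the $N(0,v_e)$ density. So $K(v')\le K(v)+\|v\|_0$. The prior (2.5) gives $v'$ probability at least

$$e^{-1}\{c(3M)^{-a}(1+\Lambda)^{-2}\}^{\|v\|_0}.$$

Combining these bounds gives (A.5). $\square$

**Proof of Theorem 3.2**

(a) Write $K=K_\Pi(n)$ and $t=A(K+\log4M)$. The probability that some nonzero $v_e$ has $|\log v_e|>t$ is at most $e^{-K}/2$. Hence there is a vector $v$ with $K(v)\le K+\log2$ and $|\log v_e|\le t$ on its support.

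Apply Theorem A.3 to $v$. Then apply (A.5) to $v^\circ$, with $\Lambda=t+\log M$. This gives

$$K_{\Pi_*}(n)\le C(K+1)\log^D(3M+A+K).$$

The claim follows from (A.4) and the bound $K\le\mathcal I_\Pi(n)/\log2$ in Lemma A.1.

(b) Take $v_e=B^2$ on the support of $\gamma$, and zero elsewhere. Let $\epsilon=(1+n)^{-1}(3MB)^{-C}$. Since $G$ has at most $(M+1)^D$ monomials, moving each coordinate by at most $\epsilon$ moves $G(\gamma)$ by at most $n^{-1/2}$. This neighborhood of $\gamma$ has probability at least $(c\epsilon/B)^{\|\gamma\|_0}$ under $N(0,\operatorname{diag}v)$. Thus

$$K(v)\le n\|G(\gamma)-\mu^{(0)}\|^2+1+\|\gamma\|_0\log(CB/\epsilon).$$

Apply (A.5) and (A.4). $\square$

**Approximation of regions**

Identify arrays with step functions on $[0,1]^D$, and write $\|\cdot\|_{L_2}$ for the function norm. Then $n\|\Delta\|^2=\nu p\|\Delta\|_{L_2}^2$. Let $\chi=1_\Omega$ and let $\mathsf P$ denote averaging over voxels. The truth is $\mathsf P\chi$, and $\|\chi-\mathsf P\chi\|_{L_2}^2\le C/p$.

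The map $\mathsf P$ is a contraction and acts on a product function factor by factor. A factor supported in an interval of length $\delta\ge1/p$ becomes a margin with at most $3p\delta$ nonzero entries. We use two constructions, with $k$ a power of two.

*Cubes.* Take the maximal dyadic cubes contained in $\Omega$ that have side at least $1/k$. A maximal cube of side $\delta$ lies within $C\delta$ of the boundary, so there are at most $C\delta^{1-D}$ of them. Their indicators have rank one. Their sum approximates $\chi$ with squared $L_2$ error at most $C/k$.

*Waves.* On a dyadic cube of side $\delta\ge1/k$, let $S=\sum_jS_j(x_j)$ satisfy $|S|\le C_0\delta$ and $\operatorname{vol}\{|S|\le t\}\le C\delta^{D-1}t$ for all $t>0$. The partial Fourier sum

$$\frac12-\frac2\pi\sum_{l\le k\delta,\ l\text{ odd}}\frac1l\sin\frac{\pi lS}{2C_0\delta} \tag{A.6}$$

differs from $1\{S\le0\}$ by at most $C\min\{1,(k|S|)^{-1}\}$. Its squared error on the cube is therefore at most $C\delta^{D-1}/k$. By the addition formulas, each sine is a sum of $2^{D-1}$ products of univariate functions bounded by one.

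**Proof of Theorem 4.1**

*Upper bound.* Choose a power of four $k\asymp\nu^\rho$ with $k\le p$.

For $D=2,3$ use the cubes. The number of nonzero margin entries is at most $C\sum_\delta p\delta^{2-D}$, with the sum over dyadic $\delta\in[1/k,1]$. This is at most $Cp\log p$ when $D=2$, and at most $Cpk$ when $D=3$.

For $D\ge5$, stop the cubes at side $\delta=k^{-1/2}$. There remain $O(\delta^{1-D})$ cubes of that side meeting the boundary. In each, replace $\Omega$ by a tangent half space, which changes a set of volume $O(\delta^{D+1})$. Then apply (A.6), with $S$ the signed distance to the tangent plane. The total squared error is $O(1/k)$. There are $O(k^{D/2})$ components, and the number of nonzero entries is at most

$$C(\delta^{1-D}\cdot k\delta\cdot p\delta+p\delta^{2-D})\le Cpk^{(D-1)/2}.$$

In every case there are at most $R$ components, and their entries are bounded by one. Also $n\|\Delta\|^2\le C\nu p/k$ and $\|\gamma\|_0\le Cp\nu^{1-\rho}\log p$. Theorem 3.2(b), with $B=1$, gives the upper bound.

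*Lower bound.* By Theorem 3.1, it suffices to prove $\mathcal C(n)\ge cp\nu^{1-\rho}$.

If $D=2$, at least $cp$ rows of the truth have squared $L_2$ norm at least $c$. Each such row either needs a nonzero mode-1 entry or contributes at least $c\nu$ to $n\|\Delta\|^2$. Thus $\mathcal C(n)\ge cp$.

Let $D=2d+1$. Regard the slice $F_x$ of a function $F$ as a kernel in the variables $u$ and $(w,z)$, with singular values $\sigma_j(F_x)$. For a tensor (2.1), the rank of slice $i$ is at most the number of $r$ with $\gamma^{(r)}_{1,i}\ne0$. Such restriction arguments are familiar in circuit complexity (Shpilka and Wigderson, 2001). The Eckart–Young theorem gives

$$\mathcal C(n)\ge p\,\mathcal H(\mathsf P\chi),\qquad\mathcal H(F)=\int_0^1\sum_j\min\{\nu\sigma_j^2(F_x),1\}\,dx .$$

Indeed, the integrand equals $\min_{F'}\{\nu\|F_x-F'\|_{L_2}^2+\operatorname{rank}F'\}$. This formula also shows that

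$$\mathcal H(\chi)\le2\mathcal H(\mathsf P\chi)+C\nu/p. \tag{A.7}$$

Restrict to a small box in which (4.1) holds and the graph stays inside the $z$-range $[z_0,z_1]$. Fix $x$ in the corresponding interval. Apply the unitary Fourier transform in $z$, writing the frequency as $kt$. The kernel becomes a constant multiple of

$$k^{-1/2}t^{-1}(e^{-ikt\varphi}-e^{-iktz_0}).$$

Multiply by $g_1(u)$ and $t\,g_2(w,t)$. Here $g_1,g_2$ are fixed nonzero smooth cutoffs supported in the box, with $1\le t\le2$. These operations increase singular values by at most a constant factor. Apart from a constant multiple and a rank one term, the result is

$$W_x(u;w,t)=k^{-1/2}g_1(u)g_2(w,t)e^{-ikt\varphi(x,u,w)}.$$

Its squared Hilbert–Schmidt norm is $c/k$.

Its operator norm is at most $Ck^{-(d+1)/2}$, uniformly in $x$. For $d=1$, this follows from the change of variable $u\mapsto\varphi$ and Plancherel's theorem. For $d\ge2$, use the theorem of Hörmander (1973): a kernel $ge^{ik\Psi}$ on $\mathbb R^d\times\mathbb R^d$ has operator norm $O(k^{-d/2})$ if $g$ is smooth and compactly supported, and $\Psi$ is smooth and real with nonsingular mixed Hessian on that support. The constant is uniform over compact smooth families. Here the mixed Hessian of $t\varphi$ is $[\partial_u\varphi,\ t\,\partial_u\partial_w\varphi]$, which is nonsingular by (4.1).

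Choose $k=C_2\nu^{1/(d+1)}=C_2\nu^\rho$, with $C_2$ so large that $\nu\sigma_1^2(W_x)\le1$. Then $\sum_j\min\{\nu\sigma_j^2(W_x),1\}=c\nu/k$. A rank one perturbation changes this sum by at most one. Hence $\mathcal H(\chi)\ge c\nu^{1-\rho}$ for $\nu\ge C$. Since $\nu^\rho$ is at most a small multiple of $p$, (A.7) completes the proof. $\square$

**Proof of Theorem 4.2**

Write $K_{\rm SB}$ for $K_{\Pi_{\rm SB}}$.

*Step 1: upper bounds on $K_{\rm SB}$.* We use the inequality

$$K_{\rm SB}(n)\le\operatorname{KL}(Q\|\Pi_{\rm SB})+\tfrac n2E_Q\|\Delta\|^2,$$

valid for any law $Q$ on the variables in (2.4).

For $D=2$, use the cubes with $k\asymp\nu^{2/3}$. For a ball in $D=3$ with center $x_0$ and radius $r_0$, use (A.6) with $\delta=1$, $S=\|x-x_0\|^2-r_0^2$ and $k\asymp\nu^{1/2}$. Both constructions give

$$F=\sum_{r=1}^mc_r\,u_{r1}\circ\cdots\circ u_{rD},\qquad m\le Ck,\quad m<R,\quad\|F-\chi\|_{L_2}^2\le C/k .$$

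Here $|u_{rj}|\le1$, the support of $u_{rj}$ is contained in an interval of length $\delta_r$, and $kc_r\delta_r\ge1$. For cubes $c_r=1$, and for waves of frequency $l$ we take $c_r=1/l$. The constant term of (A.6) has $c_r=1$. In both cases $\sum_rc_r\delta_r^{D-1}\le C\log k$.

Put $A_r=(kc_r)^{1/2}$ and $t_r=c_rA_r^{-D}\in[k^{-D/2},1]$. Under $Q$, shift $\xi_{rj}$ by $A_r\mathsf Pu_{rj}$ for $r\le m$. Shifting a standard Laplace variable by $t$ has divergence at most $|t|$. So the shifts cost at most $Cp\sum_r\delta_rA_r$. This is $O(p\sqrt k\log k)$ for $D=2$ and $O(pk)$ for the ball.

Independently, condition the scale variables on the following event.

1. The parameter $\alpha$ takes one fixed grid value, and $\tau\in[1/(2k),1/k]$. This has probability at least $e^{-Ck}$.
2. For $r\le m$, $b_r\in[1/(4m),1/(2m)]$ and $\lambda_{jr}\in[1,2]$ for $j<D$. This has probability at least $(c/m)^m$, and it gives $\phi_r\ge1/(8m)$.
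3. For $r\le m$, $\lambda_{Dr}\in[q_r,(1+k^{-2})q_r]$, where $q_r=(\tau\phi_r)^{D/2}/(t_r\prod_{j<D}\lambda_{jr})$. Since $k^{-C}\le q_r\le1$, this has conditional probability at least $k^{-Cm}$. It gives $|\theta_r/t_r-1|\le k^{-2}$.
4. $\sum_{r>m}\phi_r^D\prod_j\lambda_{jr}^{-2}\le C$. This gives $\sum_{r>m}\theta_r^2\le Ck^{-D}$.

The fourth requirement has conditional probability at least $1/2$. To see this, take the moment of order $\epsilon=\min(1,a_\lambda/4)$. It is bounded independently of $R$, because $E\lambda_{jr}^{-2\epsilon}<\infty$ and the conditional moments $E\phi_r^{D\epsilon}$ decay geometrically in $r-m$. Markov's inequality then applies. Altogether the conditioning costs at most $Ck\log k$.

Given the scales, the mean of $\Gamma$ under $Q$ is within $mk^{-2}$ of $\mathsf PF$ in $L_2$, and the components are independent. For $r\le m$, the integrated variance of component $r$ is

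$$\theta_r^2\Big\{\prod_j\big(A_r^2\|\mathsf Pu_{rj}\|_{L_2}^2+2\big)-\prod_jA_r^2\|\mathsf Pu_{rj}\|_{L_2}^2\Big\}\le Ct_r^2(A_r^2\delta_r)^{D-1}=\frac{Cc_r\delta_r^{D-1}}k .$$

The remaining components contribute $O(k^{-D})$. Hence $E_Q\|\Delta\|_{L_2}^2\le C(\log k)/k$, and

$$K_{\rm SB}(n)\le Cp\nu^{1/3}\log p\quad(D=2),\qquad K_{\rm SB}(n)\le Cp\nu^{1/2}\log p\quad(\text{ball}). \tag{A.8}$$

Lemma A.1 gives both upper bounds in the theorem.

*Step 2: a lower bound on $K_{\rm SB}$ for $D=2$.* We show that

$$K_{\rm SB}(n)\ge cp\nu^{1/3}\qquad\text{for }C\le\nu\le cp^3. \tag{A.9}$$

Condition on all $\theta_r$ and $\xi_{r2}$. The rows of $\Gamma$ are then independent copies of a step function $X$, which is a linear image of a Laplace vector. The function

$$\psi(f)=-\log E\exp(-\nu\|X-f\|_{L_2}^2/2)$$

is nonnegative. It is convex, because marginals of log-concave functions are log-concave (Prékopa, 1973). Let $f_1,\dots,f_p$ be the true rows. It suffices to show that $\sum_i\psi(f_i)\ge cp\nu^{1/3}$, uniformly in the conditioning variables.

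Near a point maximizing $x+z$ over $\Omega$, there is a rectangle $J\times J'$ in which $\Omega=\{z\le\varphi(x)\}$, with $\varphi(J)\subset J'$ and $1/2\le|\varphi'|\le2$. Let $m=\lceil\nu^{1/3}\rceil$. Choose $2m$ consecutive intervals $I_1,\dots,I_{2m}\subset J$, each made of $\lfloor c_0p/m\rfloor$ whole rows.

For $\omega\in\{0,1\}^m$, let $f_\omega$ be the average of the true rows in $\bigcup_lI_{2l-\omega_l}$. Convexity gives

$$\psi(f_\omega)\le\frac Cp\sum_i\psi(f_i). \tag{A.10}$$

Before averaging over cells in $z$, switching $\omega_l$ changes $f_\omega$ on $J'$ by a bump supported on $\varphi(I_{2l-1}\cup I_{2l})$. These supports have disjoint interiors. Each bump has constant sign, and its magnitude is at least $1/(2m)$ on an interval of length $c/m$. As $m$ is at most a small multiple of $p$, whole cells cover at least half of that interval. Therefore

$$\|f_\omega-f_{\omega'}\|_{L_2}^2\ge c\|\omega-\omega'\|_0/m^3 .$$

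The Varshamov–Gilbert bound supplies at least $e^{m/8}$ vectors $\omega$ at mutual Hamming distance at least $m/4$. The corresponding functions are separated by $c/m$, so any value of $X$ is within less than half this distance of at most one of them. The average of $e^{-\psi(f_\omega)}$ over this family is thus at most $e^{-m/8}+e^{-c\nu/m^2}$. Some $\omega$ consequently has $\psi(f_\omega)\ge c\nu^{1/3}$. Together with (A.10), this proves (A.9).

*Step 3: the risk lower bound.* Take $h=C_3n\log^3p$ in Lemma A.1. Apply (A.9) at precision $2h$ and (A.8) at precision $n$. For $C_3$ large,

$$K_{\rm SB}(2h)-K_{\rm SB}(n)\ge p\nu^{1/3}\log p .$$

Dividing by $hp^2$ gives the lower bound in (a) for every $\beta\in(0,1]$. $\square$
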